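\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}

\title{On the Number of Channels for Unique Patterns of Simultaneous Deletions, Insertions and Substitutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the non-multiset error pattern model of Junnila, Laihonen and Lehtil\"a, a word of $\Z_q^n$ passes through $N$ channels with distinct error patterns, and the receiver sees the set of output words. For $t_d$ deletions, they showed that the number of channels needed is asymptotically the fraction $1-2^{-t_d}$ of all patterns. We ask how far this result extends when each channel also makes $t_i$ insertions and $t_s$ substitutions.

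For fixed $q$, $t_d\geq1$, $t_i$ and $t_s$, we determine the required number of channels up to a factor $1+O(1/n)$ whenever $q\geq3$, and for $q=2$ unless $t_d<t_i<t_s$. In the remaining binary range we give bounds and show that the formula can fail. The answer is the minimum of two explicit expressions, one of which comes from a new family of wordpairs. In particular, for $t_i=0$ and fixed $q$ and $t_d\geq 2$, the margin $2^{-t_d}$ drops to $\Theta((\log t_s/t_s)^{t_d-1})$ as $t_s$ grows.
\end{abstract}

\noindent\textbf{Keywords:} Levenshtein's Sequence Reconstruction, Error Patterns, Extremal Wordpairs, Deletion Errors, Insertion Errors, Substitution Errors.

\section{Introduction}

In \emph{Levenshtein's sequence reconstruction problem} \cite{Lev1,Lev2}, a word is sent through $N$ noisy channels and has to be recovered from their outputs. Much of the present interest in the problem comes from DNA-memories. There a strand is read many times, and one reading may contain deletions, insertions and substitutions together. We consider such mixed errors in the model of Junnila, Laihonen and Lehtil\"a \cite{JLL}, where the error patterns of the channels are distinct but their outputs need not be.

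Let $[a,b]=\{a,a+1,\dots,b\}$. For a word $\bx=x_1\dots x_n\in\Z_q^n$, we write $\bx[a,b]$ for the \emph{factor} $x_a\dots x_b$. A \emph{run} is a maximal constant factor, and $r(\bx)$ is the number of runs. A word has \emph{period} $\tau$ if any two of its symbols at distance $\tau$ are equal. It is \emph{alternating} if it has the form $abab\cdots$ with $a\neq b$.

Throughout the paper, the integers $q\geq2$, $t_d\geq1$ and $t_i,t_s\geq0$ are fixed, and $t=t_d+t_i+t_s$. Constants in $O(\cdot)$ depend only on these integers. Any word of $\Z_q^n$ may be transmitted. Each channel makes $t_d$ deletions, $t_i$ insertions and $t_s$ substitutions. Our results hold both when these numbers are exact and when they are upper bounds. We denote the number of possible error patterns by $M$. In the \emph{non-multiset model}, the $N$ channels apply distinct patterns, and the receiver knows $N$ and the set of output words. Let $N^*$ be the least $N$ for which this always determines the transmitted word, and define the \emph{margin} $\Phi$ by
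$$N^*=(1-\Phi)M+1.$$
For deletions alone, the value is known.

\begin{theorem}[{\cite[Theorems 6 and 7]{JLL}}]\label{thm:old}
Let $t_i=t_s=0$ and $n\geq2t_d+2$, and let exactly $t_d$ deletions occur. Then $N^*=\binom{n}{t_d}-\binom{\lceil n/2\rceil-1}{t_d}+1$.
\end{theorem}

Thus $\Phi$ tends to $2^{-t_d}$ for every $q$. The worst case is a pair of words of weight one. Channels with all three error types are also studied in \cite{JLL}, through a probabilistic decoder for $q\geq4$ and a restricted code, but $N^*$ is not determined for them. The subsequent paper \cite{JLLP} treats insertion patterns alone and finds the exact number of channels for one insertion.

In the traditional model, where the outputs are distinct, mixed errors have been considered, for example, in \cite{AY,SCQ}, and asymptotic results for deletions are given in \cite{PGK}. Those results count the common outputs of two words. They do not determine $\Phi$, because one output may arise from very many patterns.

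To state our result, put $\theta=1-1/q$ and $0^0=1$. For $p,\alpha\in[0,1]$ (real intervals here), let
\begin{align*}
G(p)&=\theta^{t_i}p^{t_d}\Big(1-\big(1-(1-p)^{t_i}\big)\big(1-p^{t_s}\big)\Big),\\
F(\alpha)&=\pi_0\Big(1-\frac{1-\alpha}{q}\Big)^{t_i}+\Big(1-\frac{1+\alpha}{q}\Big)^{t_i}\left(\pi_1+(1-\pi_0-\pi_1)\Big(1-\frac{\alpha}{q-1}\Big)^{t_s}\right),
\end{align*}
where $\pi_0=\alpha^{t_d}$ and $\pi_1=t_d\alpha^{t_d-1}(1-\alpha)$. Define the positive constants
$$f=\min_{0\leq\alpha\leq1}F(\alpha),\qquad g=\min_{1/2\leq p\leq1}\max\{G(p),G(1-p)\},\qquad g_0=\min_{1/2\leq p\leq1}G(p).$$

\begin{theorem}\label{thm:main}
Let $q\geq2$, $t_d\geq1$ and $t_i,t_s\geq0$ be fixed.
\begin{enumerate}
\item[(i)] If $q\geq3$, or $t_i\leq t_d$, or $t_i\geq t_s$, then
$$N^*=\big(1-\min\{f,g\}+O(1/n)\big)M.$$
\item[(ii)] If $q=2$ and $t_d<t_i<t_s$, then $\min\{f,g_0\}-O(1/n)\leq\Phi\leq\min\{f,g\}+O(1/n)$.
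\end{enumerate}
\end{theorem}

Part (i) covers the quaternary alphabet for all $t_d\geq1$, $t_i$ and $t_s$. The constant $g$ comes from the words of weight one used in \cite{JLL}. The constant $f$ comes from words with a long alternating factor, in which deletions can imitate the other errors. We do not determine the limit of $\Phi$ in the range of part (ii). Remark \ref{rem:binary} shows that the formula of (i) is false for some parameters there.

The main work is to bound all wordpairs. The key step is Lemma \ref{lem:runs}: if $\bx'$ can produce a suitably typical output of $\bx$, then $r(\bx)\leq r(\bx')$, and equality leaves very few ways of doing so. Our alignment argument treats periodic and aperiodic factors separately. This idea is familiar from trace reconstruction at low deletion rates \cite{CDLSS}.

The paper is organized as follows. Section \ref{sec:patterns} expresses $\Phi$ through probabilities, and Section \ref{sec:pairs} gives the two constructions. In Section \ref{sec:align}, we compare two patterns with the same output. In Section \ref{sec:channels}, we prove Theorem \ref{thm:main} and discuss special cases.

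\section{Error patterns}\label{sec:patterns}

We use the conventions of \cite[Section 3]{JLL}. An \emph{error pattern} consists of $n+1$ possibly empty words to be inserted in the gaps of $\bx$, a set of deleted positions, and a disjoint set of substituted positions. Each substituted position carries a nonzero element of $\Z_q$, which is added to its symbol. Inserted symbols are neither deleted nor substituted. When the numbers of errors are exact,
$$M=q^{t_i}\binom{n+t_i}{t_i}\binom{n}{t_d}\binom{n-t_d}{t_s}(q-1)^{t_s}.$$
When they are upper bounds, $M$ is larger by a factor $1+O(1/n)$.

Let $B(\bx)$ be the set of all outputs of $\bx$. Let $\phi(\bx,\bx')$ be the fraction of patterns which turn $\bx$ into a word outside $B(\bx')$. The following observation appears for insertions in \cite[Equations (5) and (6)]{JLLP}.

\begin{lemma}\label{lem:margin}
We have $\Phi=\min_{\bx\neq\bx'}\max\{\phi(\bx,\bx'),\phi(\bx',\bx)\}$.
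\end{lemma}
\begin{proof}
Let $I=B(\bx)\cap B(\bx')$. If $N$ patterns applied to $\bx$ and $N$ patterns applied to $\bx'$ give the same set, then this set lies in $I$. Hence $N\leq(1-\max\{\phi(\bx,\bx'),\phi(\bx',\bx)\})M$. Conversely, suppose that this inequality holds. Choose $\min\{N,|I|\}$ words of $I$, and for each of them one pattern for $\bx$ and one for $\bx'$. If $N>|I|$, add further patterns with outputs in $I$ until both words have $N$ patterns. The two output sets are then equal.
\end{proof}

\subsection{Probabilities}

Choose a \emph{location} $z$ for each of the $t$ errors, independently and uniformly from $[1,n]$. A deletion removes $x_z$. An insertion places a uniformly chosen symbol after $x_z$. A substitution replaces $x_z$ by a uniformly chosen different symbol.

The locations are distinct with probability $1-O(1/n)$. Conditioned on this, the pattern is uniform on a set of $(1-O(1/n))M$ patterns. Hence we may compute $\phi$ with independent errors, at the cost of an additive term $O(1/n)$. We do so from now on.

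\section{Extremal wordpairs}\label{sec:pairs}

The words in this section consist of a bounded number of constant or alternating parts. With probability $1-O(1/n)$, all errors are at distance at least $10$ from each other and from the ends of these parts. We assume that this is the case.

Suppose that some of the errors turn $\bx$ into $\bw$. Suppose also that $\bx'$ can be turned into $\bw$ by equally many errors of each type, with new symbols appearing only at those errors or at the ends of the parts. The remaining errors do not touch these new symbols, so they can be applied as well. Hence the whole output lies in $B(\bx')$. In this situation we say that $\bx'$ \emph{imitates} the chosen errors.

\begin{proposition}\label{prop:G}
Let $\bx=0^a10^{b+1}$ and $\bx'=0^{a+1}10^b$ have length $n$, where $a=pn+O(1)$. Then $\phi(\bx,\bx')\leq G(p)+O(1/n)$ and $\phi(\bx',\bx)\leq G(1-p)+O(1/n)$.
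\end{proposition}
\begin{proof}
The word $\bx'$ imitates each of the following.
\begin{enumerate}
\item A deletion in the right run of zeros. It deletes in the left run instead.
\item An insertion of $0$ together with any deletion. The resulting word has length $n$ and weight one, so $\bx'$ deletes its $1$ and inserts a new one.
\item An insertion of a nonzero symbol in the left run together with a substitution in the right run. It substitutes on the left and inserts on the right.
\end{enumerate}
Since $t_d\geq1$, an output outside $B(\bx')$ requires that all deletions are on the left, all inserted symbols are nonzero, and the third event fails. This has probability $G(p)+O(1/n)$. The second bound follows by reversing the words.
\end{proof}

The next construction uses a property of alternating words. Inserting $0$ or $1$ inside $(01)^k$ doubles a symbol, and the same word is obtained from $(01)^{k+1}$ by one deletion. Exchanging $0$ and $1$ at an inner position of $(01)^k$ gives three equal consecutive symbols, and the same word is obtained from $(01)^{k+1}$ by two deletions.

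\begin{proposition}\label{prop:F}
Let $\bx=(01)^k0010^m$ and $\bx'=(01)^{k+1}0^{m+1}$ have length $n$, where $2k=\alpha n+O(1)$. Then both $\phi(\bx,\bx')$ and $\phi(\bx',\bx)$ are at most $F(\alpha)+O(1/n)$.
\end{proposition}
\begin{proof}
The word $\bx'$ imitates each of the following.
\begin{enumerate}
\item An insertion of $0$ in the last run. It inserts a $0$ before its last $1$.
\item An insertion of $0$ or $1$ in $(01)^k$ and a deletion in the last run. The resulting word is $A\,001\,0^{m-1}$, where $A$ arises from $(01)^{k+1}$ by one deletion. It remains to insert a $1$ in $0^{m+1}$.
\item A substitution exchanging $0$ and $1$ in $(01)^k$ and two deletions in the last run. The resulting word is $A\,001\,0^{m-2}$, where $A$ arises from $(01)^{k+1}$ by two deletions. It remains to substitute the third symbol of $0^{m+1}$.
\end{enumerate}
Up to $O(1/n)$, the last run receives no deletion with probability $\pi_0$ and exactly one with probability $\pi_1$. An insertion is of the kind in 1 with probability $(1-\alpha)/q$, and of the kind in 2 with probability $2\alpha/q$. A substitution is of the kind in 3 with probability $\alpha/(q-1)$. Hence all three events fail with probability $F(\alpha)+O(1/n)$.

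Now let $\bx'$ be transmitted. The word $\bx$ imitates a deletion in the last run by shortening its run $00$. It also imitates a deletion in $(01)^{k+1}$ together with an insertion of $0$ in the last run, by inserting a symbol in $(01)^k$ and deleting its last $1$. Thus an output outside $B(\bx)$ requires that the last run receives no deletion and no inserted $0$. Up to $O(1/n)$, the probability of this is the first term of $F(\alpha)$.
\end{proof}

\section{Aligning two error patterns}\label{sec:align}

In this section, $\bx$ and $\bx'$ are distinct words with $B(\bx)\cap B(\bx')\neq\emptyset$. Let $h$ be the length of their longest common prefix, and put
$$T=4t,\qquad L=2T(t+2).$$
A pattern moves a symbol by at most $t$ positions. Hence, if a symbol of a common output is an unaltered copy of both $x_j$ and $x'_{j'}$, then
\begin{equation}\label{eq:shift}
|j-j'|\leq2t.
\end{equation}
Fix one common output and a pattern producing it from each word. Cutting at their errors gives at most $2t+1$ disjoint intervals $J$, called \emph{segments}, and shifts $\sigma_J$ with $|\sigma_J|\leq2t$ such that
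\begin{equation}\label{eq:segment}
x'_{j+\sigma_J}=x_j\quad\text{for all } j\in J.
\end{equation}
The segments cover all but at most $2t$ positions, and their shifted copies are also disjoint.

\subsection{Windows}

A position $z\in[L+1,n-L]$ is \emph{flat} in $\bx$ if $\bx[z-L,z+L]$ is constant. It is \emph{periodic} if the least period of this factor lies in $[2,T]$, and \emph{rigid} otherwise. A \emph{block} is a factor of length $2T$. A block is \emph{aperiodic} if it has no period at most $T$.

If $z$ is rigid, then $\bx[z-L,z+L]$ contains an aperiodic block. To see this, recall the theorem of Fine and Wilf \cite{FW}: a word with periods $\tau$ and $\tau'$ and length at least $\tau+\tau'-\gcd(\tau,\tau')$ has period $\gcd(\tau,\tau')$. Suppose that two blocks overlapping in $2T-1$ positions have least periods $\tau,\tau'\leq T$. Their overlap contains a full period of each, so both blocks have period $\gcd(\tau,\tau')$, and $\tau=\tau'$. Thus, if no block were aperiodic, the whole factor would have a period at most $T$.

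The \emph{territory} of a flat or periodic position $z$ is $[z-L,z+L]$. For a rigid position $z$, take the shortest interval which contains $t+1$ disjoint aperiodic blocks on each side of $z$, and extend it by $L$ at both ends. This is the territory of $z$. If one side has too few such blocks, the territory is infinite on that side.

A pattern applied to $\bx$ is \emph{generic} if it has $t$ errors, all located in $[L+1,n-L]$, whose territories are pairwise disjoint, are each contained in a segment, and avoid $[h-L,h+L]$.

\begin{lemma}\label{lem:generic}
A random pattern is generic with probability $1-O(1/n)$, uniformly in $\bx$ and $\bx'$.
\end{lemma}
\begin{proof}
We first show that every integer $j$ lies in $O(1)$ territories. This is clear for the territories of flat and periodic positions. Let $z<j$ be the leftmost rigid position whose territory contains $j$. Then $[z+1,j-L-1]$ does not contain $t+1$ disjoint aperiodic blocks. Every rigid position has an aperiodic block within distance $L$, so $[z,j]$ contains $O(1)$ rigid positions. The same argument applies to the right of $j$.

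It follows that only $O(1)$ territories meet $[h-L,h+L]$, contain an end of a segment, or contain a position not covered by the segments. Each other territory lies inside a segment. If two of these intersect, then one contains the left end of the other. This happens for only $O(n)$ pairs of locations. The union bound gives the claim.
\end{proof}

\begin{lemma}\label{lem:windows}
Let a generic pattern $E$, with errors at $z_1<\dots<z_t$, turn $\bx$ into $\by$. Let a pattern $E'$ turn $\bx'$ into $\by$. Then there are factorizations
$$\bx=U_0X_1U_1\cdots X_tU_t,\qquad \by=U_0Y_1U_1\cdots Y_tU_t,\qquad \bx'=U'_0X'_1U'_1\cdots X'_tU'_t$$
such that the $k$th error of $E$ turns $X_k$ into $Y_k$, the pattern $E'$ turns $X'_k$ into $Y_k$ and $U'_k$ into $U_k$, and the following hold.
\begin{enumerate}
\item[(i)] The factor $X_k$ lies in the territory of $z_k$, at distance at least $T$ from its ends. The end positions of $X'_k$ differ from those of $X_k$ by at most $2t$.
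\item[(ii)] If $z_k$ is rigid, then $X'_k=X_k$.
\item[(iii)] Otherwise, let $\tau$ be the least period of $\bx$ on the territory. Then $X_k$ and $X'_k$ have period $\tau$, the same first block and the same last block, and their lengths differ by a multiple of $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
On each side of $z_k$, choose $t+1$ disjoint blocks in the territory, at distance at least $T$ from its ends. If $z_k$ is rigid, choose them to be aperiodic. The pattern $E$ copies these blocks to $\by$ unchanged. Each error of $E'$ affects at most one of the copies. Hence, on each side, one of them is also an unchanged copy of a block of $\bx'$.

Let $X_k=\bx[l_1,l_2]$, $Y_k$ and $X'_k=\bx'[l'_1,l'_2]$ be the factors which begin and end with these two blocks. This gives the factorizations, and (i) follows from (\ref{eq:shift}).

Let $\sigma$ be the shift of the segment containing the territory. Then $|l'_i-\sigma-l_i|\leq T$ for $i=1,2$. Hence $[l'_1-\sigma,l'_2-\sigma]$ lies in the territory, and $X'_k=\bx[l'_1-\sigma,l'_2-\sigma]$ by (\ref{eq:segment}). So the two end blocks of $X_k$ occur again in $\bx$, shifted by $l'_1-\sigma-l_1$ and $l'_2-\sigma-l_2$, respectively. For an aperiodic block, such a shift must be zero, which proves (ii). In (iii), the shifts are multiples of $\tau$, because a factor of length $\tau$ in the territory differs from all its nontrivial cyclic shifts.
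\end{proof}

We call the triple $(X_k,Y_k,X'_k)$ the $k$th \emph{window}. The errors of $E'$ which turn the words $U'_k$ into the words $U_k$ are \emph{outer}. On their own, the outer errors turn $\bx'$ into
$$\hat\bx=U_0X'_1U_1\cdots X'_tU_t.$$

\subsection{Runs}

We call insertions and substitutions \emph{creations}. An insertion of $E$ is \emph{hidden} if its location $z$ is flat and the inserted symbol is $x_z$. A creation of $E$ is \emph{cheap} if its location is periodic, only two different symbols occur in its territory, and the new symbol is one of those two. A generic pattern without hidden insertions is \emph{admissible}.

Let $i_k$, $d_k$ and $c_k$ be the numbers of insertions, deletions and creations of $E'$ in the $k$th window. Let $c_0$ be the number of outer creations. Put $e_k=1$ if the $k$th error of $E$ is a creation, and $e_k=0$ otherwise. Finally, put
$$\lambda_k=|Y_k|-|X_k|\in\{-1,0,1\},\qquad \kappa_k=|X'_k|-|X_k|,\qquad \gamma_k=r(X'_k)-r(X_k).$$
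Comparing lengths gives
\begin{equation}\label{eq:length}
\kappa_k=\lambda_k-i_k+d_k.
\end{equation}

\begin{lemma}\label{lem:runs}
In Lemma \ref{lem:windows}, let $E$ be admissible. Then $r(\bx)\leq r(\bx')$. If $r(\bx)=r(\bx')$, then the following hold.
\begin{enumerate}
\item[(i)] Every window is of one of three kinds.
\begin{itemize}
\item \emph{Neutral:} $\gamma_k=0$, $c_k=e_k$, and $z_k$ is flat or $X'_k=X_k$.
\item \emph{A gain:} the $k$th error of $E$ is cheap, $\gamma_k=2$ and $\kappa_k=\tau\geq2$. Moreover, $d_k\geq1$ if this error is an insertion, and $d_k\geq2$ if it is a substitution.
\item \emph{A loss:} $z_k$ is periodic with $\tau=2$, the $k$th error of $E$ is not an insertion, $\gamma_k=\kappa_k=-2$ and $c_k=e_k+1$.
\end{itemize}
\item[(ii)] The number of gains minus the number of losses is $c_0$.
\item[(iii)] When the outer errors are applied to $\bx'$ one at a time, every deletion shortens a run of length at least two, and every creation splits a run in two with a new run of length one.
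\end{enumerate}
\end{lemma}
\begin{proof}
We show that every window satisfies
\begin{equation}\label{eq:local}
2(e_k-c_k)\leq\gamma_k,
\end{equation}
and that equality holds only for the kinds listed in (i).

Suppose first that $z_k$ is flat or $X'_k=X_k$. Then $\gamma_k=0$, and we have to exclude the case $e_k=1$, $c_k=0$. In that case $Y_k$ is a subsequence of $X'_k$. If $z_k$ is flat, this is impossible, since the new symbol does not occur in $X'_k$. If $X'_k=X_k$, it is impossible since $|Y_k|\geq|X_k|$ and $Y_k\neq X_k$. Equality in (\ref{eq:local}) makes the window neutral.

In the remaining cases, $z_k$ is periodic and $\kappa_k$ is a nonzero multiple of $\tau\geq2$. Let $\rho$ be the number of changes of symbol in one period, counted cyclically. Then $2\leq\rho\leq\tau$ and $\gamma_k=\rho\kappa_k/\tau$.

If $\kappa_k>0$, then $\gamma_k\geq2\geq2(e_k-c_k)$. Equality requires $\kappa_k=\tau$, $\rho=2$, $e_k=1$ and $c_k=0$. Then only two symbols occur in the territory and $Y_k$ is a subsequence of $X'_k$, so the error is cheap. Also $d_k=\kappa_k-\lambda_k\geq2-\lambda_k$ by (\ref{eq:length}). The window is a gain.

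If $\kappa_k<0$, then $\kappa_k\leq-2$. We have $e_k\leq\lambda_k+1$, with strict inequality for an insertion, and $c_k\geq i_k\geq\lambda_k-\kappa_k$. Hence
$$2(e_k-c_k)\leq2+2\kappa_k\leq\kappa_k\leq\gamma_k.$$
Equality throughout makes the window a loss. This proves (\ref{eq:local}).

A creation adds at most two runs, and a deletion adds none. Therefore $r(\hat\bx)\leq r(\bx')+2c_0$. The pattern $E'$ has at most $t_i+t_s$ creations, so $c_0+\sum_{k=1}^tc_k\leq\sum_{k=1}^te_k$. Since $X_k$ and $X'_k$ have the same first and last symbols,
$$r(\bx)=r(\hat\bx)-\sum_{k=1}^t\gamma_k\leq r(\bx')+2c_0-2\sum_{k=1}^t(e_k-c_k)\leq r(\bx').$$
If $r(\bx)=r(\bx')$, all these inequalities are equalities, which gives (i) and (ii). Moreover, every outer creation then adds two runs and every outer deletion preserves their number. This is (iii).
\end{proof}

By (iii), the outer errors never merge runs. They also never alter a run of length one or the values of its two neighbours.

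Let $\ell(j)$ and $\ell'(j)$ be the lengths of the runs of $\bx$ and $\bx'$, respectively, which contain the position $j$.

\begin{lemma}\label{lem:long}
In Lemma \ref{lem:windows}, let $E$ be admissible and $r(\bx)=r(\bx')$. Let $R$ be a run of $\bx$ containing a flat position $j$. The corresponding run of $\hat\bx$ comes from a single run of $\bx'$, which contains all flat positions of $R$. Moreover,
$$\sum_{k:\ z_k\in R\text{ is flat}}\kappa_k\leq\ell'(j)-\ell(j).$$
\end{lemma}
\begin{proof}
The run $R$ has length at least $2L+1$. It cannot meet a window with a periodic location, since the territory would then contain $T$ equal consecutive symbols. A window with a flat location is either disjoint from $R$ or strictly inside it. A window with a rigid location has $X'_k=X_k$. Thus $R$ becomes a run $\hat R$ of $\hat\bx$ whose length is $\ell(j)$ plus the displayed sum.

Outer creations give runs of length one, and runs are never merged. Hence all symbols of $\hat R$ come from one run $R'$ of $\bx'$. The first and last symbols of $R$ lie outside the windows or in rigid windows. By (\ref{eq:shift}) and Lemma \ref{lem:windows}(i), their positions in $\bx$ and $\bx'$ differ by at most $2t<L$. So $R'$ contains every flat position of $R$, and $|\hat R|\leq|R'|=\ell'(j)$.
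\end{proof}

\section{The number of channels}\label{sec:channels}

We can now bound every wordpair.

\begin{proposition}\label{prop:all}
Uniformly over distinct $\bx,\bx'\in\Z_q^n$, we have
$$\max\{\phi(\bx,\bx'),\phi(\bx',\bx)\}\geq\min\{f,g_0\}-O(1/n).$$
If $q\geq3$, the same holds with $g$ in place of $g_0$.
\end{proposition}
\begin{proof}
We may assume that $B(\bx)\cap B(\bx')\neq\emptyset$. An insertion is hidden with probability at most $1/q$. If $r(\bx)>r(\bx')$, then Lemmas \ref{lem:generic} and \ref{lem:runs} give $\phi(\bx,\bx')\geq\theta^{t_i}-O(1/n)$. This suffices, since $g_0\leq g\leq\theta^{t_i}$. By symmetry, we assume from now on that $r(\bx)=r(\bx')$.

In the claims below, $E$ is an arbitrary admissible pattern which turns $\bx$ into a word of $B(\bx')$. The pattern $E'$ and the windows are as in Lemma \ref{lem:windows}.

\medskip
\noindent\textbf{Claim 1:} Let $Q$ be a set of periodic positions of $\bx$. Suppose that every such $E$ has a gain located in $Q$, and also has $c_0\geq1$ or a loss located outside $Q$. Then $\phi(\bx,\bx')\geq f-O(1/n)$.

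\noindent\textit{Proof of Claim 1.}
The window of a creation contains an error of $E'$ by Lemma \ref{lem:runs}(i). So does the window of a deletion at a non-flat position, by (\ref{eq:length}) and because $\kappa_k\neq-1$ there. Call an error of $E'$ \emph{surplus} if it is outer, or if it is not the first error of $E'$ in its window. There are $t$ windows, and $E'$ has at most $t$ errors. Hence $E$ has at least as many deletions at flat positions as $E'$ has surplus errors. All these deletions are outside $Q$.

If the gain in $Q$ is at a substitution, it contains a surplus error. An outer creation gives a further surplus error, and so does a loss at a substitution. A loss at a deletion outside $Q$ is itself a further deletion outside $Q$, at a non-flat position. Therefore $E$ has
\begin{itemize}
\item a cheap insertion in $Q$ and at least one deletion outside $Q$, or
\item a cheap substitution in $Q$ and at least two deletions outside $Q$.
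\end{itemize}

Put $\alpha=|Q|/n$. A random pattern has no deletion outside $Q$ with probability $\pi_0$, and exactly one with probability $\pi_1$. An insertion is hidden with probability at most $(1-\alpha)/q$, and it is cheap and in $Q$ with probability at most $2\alpha/q$. A substitution is cheap and in $Q$ with probability at most $\alpha/(q-1)$. Thus, with probability at least $F(\alpha)$, no insertion is hidden and neither alternative holds. If such a pattern is generic, its output lies outside $B(\bx')$. Claim 1 follows from Lemma \ref{lem:generic}.

\medskip
\noindent\textbf{Claim 2:} If $L\leq h\leq n-2$ and $\bx'[h-L+1,h+2]$ is alternating, then $\phi(\bx,\bx')\geq f-O(1/n)$.

\noindent\textit{Proof of Claim 2.}
Since $E$ is generic, the windows avoid $[h-L,h+L]$ in both words. Put $j=h-2t-1$. The symbols $x'_j,\dots,x'_{h+1}$ are runs of length one. By Lemma \ref{lem:runs}(iii), the copy of $x'_j$ in $\hat\bx$ begins a copy of $\bx'[j,h+2]$. By (\ref{eq:shift}), this copy is the factor $\bx[j+\delta,h+2+\delta]$ for some $\delta$ with $|\delta|\leq2t$.

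This factor is alternating and begins at or before $h-1$. Since $x_{h+1}\neq x'_{h+1}=x_{h-1}$, it ends at or before $h$. Thus $\delta\leq-2$. Both $j+\delta$ and $j$ lie in the alternating end of the common prefix, so
$$r(\bx[1,j+\delta])\leq r(\bx'[1,j])-2.$$
Consider the prefix of $\hat\bx$ ending at the copy of $x'_j$. By Lemma \ref{lem:runs}(iii), it has at least $r(\bx'[1,j])$ runs. On the other hand, it has exactly $r(\bx[1,j+\delta])+\sum_{z_k<h}\gamma_k$ runs. Hence $\sum_{z_k<h}\gamma_k\geq2$, so there are more gains than losses to the left of $h$.

By Lemma \ref{lem:runs}(ii), we then have $c_0\geq1$ or a loss to the right of $h$. Claim 2 follows from Claim 1, with $Q$ the set of periodic positions to the left of $h$.

\medskip
From now on we assume that the hypothesis of Claim 2 fails, also when $\bx$ and $\bx'$ are exchanged.

\medskip
\noindent\textbf{Claim 3:} If $\ell(j)\leq\ell'(j)$ for every flat position $j$ of $\bx$, then $\phi(\bx,\bx')\geq f-O(1/n)$.

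\noindent\textit{Proof of Claim 3.}
It is enough to show that always $c_0\geq1$. Indeed, there is then a gain by Lemma \ref{lem:runs}(ii), and Claim 1 applies to the set of all periodic positions.

Suppose that $c_0=0$. Then $\hat\bx$ arises from $\bx'$ by shortening runs without removing any. Let $\bar\bx$ be obtained from $\hat\bx$ by changing $X'_k$ back to $X_k$ in the flat windows. This restores the affected runs to their lengths in $\bx$. By Lemma \ref{lem:long} and our assumption, each run of $\bar\bx$ is at most as long as the corresponding run of $\bx'$.

The word $\bar\bx$ is also obtained from $\bx$ by changing $X_k$ to $X'_k$ in the gains and losses. There are equally many gains and losses, with $\kappa_k\geq2$ and $\kappa_k=-2$, respectively. Hence $|\bar\bx|\geq n$. It follows that $\bar\bx=\bx'$ and that every gain has $\tau=\kappa_k=2$.

Thus $\bx'$ arises from $\bx$ by inserting or removing whole periods in the interior of some maximal alternating factors. Each of these factors has length at least $2L+1$, and its length changes by an even number of absolute value at most $2t$. Consider the leftmost factor whose length changes. It starts at the same position in both words, and its shorter version ends at $h$. The word with the longer version is alternating on $[h-L+1,h+2]$. We have excluded this, and Claim 3 follows.

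\medskip
By Claim 3 and symmetry, we may assume that $\ell>\ell'$ at some flat position of $\bx$, and that $\ell'>\ell$ at some flat position of $\bx'$. Put
$$S=\{j\text{ flat in }\bx\mid\ell(j)\geq\ell'(j)\},\qquad S'=\{j\text{ flat in }\bx'\mid\ell'(j)>\ell(j)\}.$$
Call an insertion of $E$ \emph{free} if it is cheap or located at a flat position outside $S$.

\medskip
\noindent\textbf{Claim 4:} The pattern $E$ has a deletion in $S$, or it has both a substitution in $S$ and a free insertion.

\noindent\textit{Proof of Claim 4.}
By Lemma \ref{lem:long}, the set $S$ contains all or none of the flat positions of each run of $\bx$. Summing the inequality of that lemma over the runs meeting $S$ gives $\sum_{z_k\in S}\kappa_k<0$.

Suppose that $E$ has no deletion in $S$, and let $m$ be the number of its insertions in $S$. By (\ref{eq:length}),
$$\sum_{z_k\in S}i_k>\sum_{z_k\in S}\lambda_k=m.$$
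These windows are neutral, so $i_k\leq c_k=1$. Hence $E$ has a substitution in $S$.

Moreover, $E'$ has fewer than $t_i-m$ insertions elsewhere. So some insertion of $E$ outside $S$ has $i_k=0$, and then $\kappa_k=1+d_k>0$. By Lemma \ref{lem:runs}(i), its location is flat or its window is a gain. This insertion is free, which proves Claim 4.

\medskip
Put $\beta=|S|/n$, and let $\alpha n$ be the number of positions which are not flat in $\bx$. A random insertion is not hidden with probability at least $\theta$. It is neither hidden nor free with probability at least
$$\mu=\theta\beta+(1-2/q)\alpha.$$
By Claim 4 and Lemma \ref{lem:generic},
$$\phi(\bx,\bx')\geq(1-\beta)^{t_d}\Big((1-\beta)^{t_s}\theta^{t_i}+\big(1-(1-\beta)^{t_s}\big)\mu^{t_i}\Big)-O(1/n).$$
Let $p=1-\beta$ if $q=2$, and $p=1-\beta-\alpha/2$ if $q\geq3$. In both cases $p\leq1-\beta$ and $\mu\geq\theta(1-p)$, since $1-2/q\geq\theta/2$ for $q\geq3$. Consequently,
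\begin{align*}
\phi(\bx,\bx')&\geq\theta^{t_i}(1-\beta)^{t_d}\Big(1-\big(1-(1-p)^{t_i}\big)\big(1-(1-\beta)^{t_s}\big)\Big)-O(1/n)\\
&\geq G(p)-O(1/n).
\end{align*}
The proof of Claim 4 applies equally to $\bx'$ and $S'$. With $\alpha'$, $\beta'$ and $p'$ defined accordingly, we obtain $\phi(\bx',\bx)\geq G(p')-O(1/n)$.

The sets $S$ and $S'$ are disjoint. For $q=2$, this gives $\max\{p,p'\}\geq1/2$, and the bound with $g_0$ follows.

Finally, let $q\geq3$. For all but $O(1)$ positions $j$, the interval $[j-L,j+L]$ lies in a segment $J$. Such a position $j$ is flat in $\bx$ if and only if $j+\sigma_J$ is flat in $\bx'$. In that case $j$ and $j+\sigma_J$ lie in a common run of $\bx$ and in a common run of $\bx'$. Hence exactly one of $j\in S$ and $j+\sigma_J\in S'$ holds. It follows that $\alpha'=\alpha+O(1/n)$ and $\alpha+\beta+\beta'=1+O(1/n)$. Thus $p'=1-p+O(1/n)$, and $\max\{G(p),G(p')\}\geq g-O(1/n)$.
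\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:margin} and Propositions \ref{prop:G} and \ref{prop:F} give $\Phi\leq\min\{f,g\}+O(1/n)$. Together with Proposition \ref{prop:all}, this proves (ii), and it proves (i) for $q\geq3$. It remains to show that $g_0=g$ when $t_i\leq t_d$ or $t_i\geq t_s$.

If $t_i\leq t_d$, write
$$\theta^{-t_i}G(p)=\big(p(1-p)\big)^{t_i}p^{t_d-t_i}+p^{t_d+t_s}\big(1-(1-p)^{t_i}\big).$$
For $p\geq1/2$, neither term increases when $p$ is replaced by $1-p$. Hence $G(p)\geq G(1-p)$, and $g_0=g$.

If $t_i\geq t_s$, it suffices to show that $\psi(p)=(1-(1-p)^{t_i})(1-p^{t_s})$ is non-increasing for $p\geq1/2$. Indeed, $G$ is then increasing there, and $g_0=G(1/2)=g$. For $t_s=0$, we have $\psi=0$. For $t_s\geq1$, both factors of $\psi$ are positive and concave for $0<p<1$, so $\log\psi$ is concave. Its derivative at $1/2$ is
$$\frac{2t_i}{2^{t_i}-1}-\frac{2t_s}{2^{t_s}-1}\leq0,$$
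which completes the proof.
\end{proof}

When there are no insertions, $g=2^{-t_d}$ does not depend on $t_s$. The words of weight one therefore suggest that substitutions leave the margin of Theorem \ref{thm:old} unchanged. The next corollary shows that this holds for all $t_s$ only when $t_d=1$.

\begin{corollary}\label{cor:subst}
Let $t_i=0$ and $q\geq2$. Then $\lim_{n\to\infty}\Phi=\min\{2^{-t_d},f\}$. For $t_d=1$, the limit is $1/2$ for every $t_s$. For fixed $q$ and $t_d\geq2$, the limit is $\Theta\big((\log t_s/t_s)^{t_d-1}\big)$ as $t_s\to\infty$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:main}(i) applies with $G(p)=p^{t_d}$. If $t_d=1$, then $\pi_0+\pi_1=1$ and $F=1$.

Let $t_d\geq2$ and put $\omega=(1-\alpha/(q-1))^{t_s}$. Since $\alpha^{t_d-1}\leq\pi_0+\pi_1\leq t_d\alpha^{t_d-1}$, we have
$$\max\{\alpha^{t_d-1},\omega\}\leq F(\alpha)\leq t_d\alpha^{t_d-1}+\omega.$$
The choice $\alpha=(q-1)(t_d-1)\ln t_s/t_s$ gives the upper bound. For the lower bound, either $\alpha\geq\ln t_s/(4t_s)$, or $\omega\geq t_s^{-1/2}$ when $t_s$ is large.
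\end{proof}

\begin{example}
Let $t_d=t_i=t_s=1$. Then $G(p)=\theta(p-p^2+p^3)$ is increasing, so $g=3\theta/8$. Also $F(\alpha)=1-(1+\alpha-2\alpha^2)/q\geq1-9/(8q)>g$. For the quaternary alphabet, we obtain $N^*=(23/32+O(1/n))M$.

Now let $q=2$, $t_d=2$, $t_i=0$ and $t_s\geq1$. Then $F(\alpha)=1-(1-\alpha)^2(1-(1-\alpha)^{t_s})$, and
$$f=1-\frac{t_s}{t_s+2}\left(\frac{2}{t_s+2}\right)^{2/t_s}.$$
This decreases with $t_s$ and first falls below $g=1/4$ at $t_s=25$. Thus the words of weight one are asymptotically extremal for $t_s\leq24$, and the words of Proposition \ref{prop:F} are asymptotically extremal for $t_s\geq25$.
\end{example}

\begin{remark}\label{rem:binary}
The formula of Theorem \ref{thm:main}(i) does not extend to all binary parameters. Let $q=2$ and $W=(10)^k1$. Consider $\bx=0^{a+1}W0^a$ and its reverse $\bx'=0^aW0^{a+1}$, where $a=\beta n+O(1)$. In the sense of Section \ref{sec:pairs}, the word $\bx'$ imitates each of the following.
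\begin{enumerate}
\item A deletion in the left run, or an insertion of $0$ in the right run. It makes the same error in the opposite run.
\item A substitution in the left run and an insertion of $1$ in the right run. It inserts on the left and substitutes on the right.
\item A substitution in the left run, a deletion in the right run, and either an insertion in $W$ or an insertion of $0$ in the left run. It inserts a $1$ on the left and substitutes the second symbol of the right run, which extends $W$ to $W01=10W$. It then deletes an inner symbol or the first symbol of this factor, respectively.
\end{enumerate}
Hence a pattern with output outside $B(\bx')$ has no deletion in the left run. If it has a substitution there, then it has no insertion in the right run. If it also has a deletion in the right run, then all its insertions place a $1$ in the left run. By symmetry and Lemma \ref{lem:margin},
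$$\Phi\leq(1-\beta)^{t_d+t_s}+(1-2\beta)^{t_d}(1-\beta)^{t_i}+(1-\beta)^{t_d}(\beta/2)^{t_i}+O(1/n).$$
For $(t_d,t_i,t_s)=(m,2m,5m)$ and $\beta=0.45$, this is at most $3\cdot0.03025^m+O(1/n)$.

For the same parameters, $G(1-p)\geq((1-p)p^2/4)^m\geq32^{-m}$ when $0.5\leq p\leq0.8$, and $G(p)\geq(p^6/4)^m\geq32^{-m}$ when $p\geq0.8$. Similarly, $F(\alpha)\geq(\alpha/4)^m\geq32^{-m}$ when $\alpha\geq1/8$, and $F(\alpha)\geq((1-\alpha)^7/4)^m\geq32^{-m}$ when $\alpha\leq1/8$. Thus $\min\{f,g\}\geq0.03125^m$, which exceeds $3\cdot0.03025^m$ for $m\geq34$. The leading constant of $N^*$ for $q=2$ and $t_d<t_i<t_s$ remains open in general.
\end{remark}

\end{document}
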